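# NEGATIVE INFORMATION AND THE SECOND-ORDER RISK OF ENDPOINT ESTIMATION IN THE IRREGULAR CASE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that a finite right endpoint θ with exponent α is estimated from the $k+1$ largest of $n$ observations. For $\alpha>2$, likelihood estimators of θ have explicit asymptotic variances. For $\alpha<2$ the same formulas give negative numbers. We ask what these numbers mean. We measure risk in excess of that of the Pitman estimator, which knows the distribution up to a shift. Let $k$ lie between two powers of $n$, and consider smooth densities that have a rapidly decaying lower tail and follow a power law in their top $k/n$ fraction. The local minimax excess risk is then asymptotic to minus the reciprocal of the negative variance, times a constant determined by the Poisson limit. This holds for known $\alpha\in(0,2)$ and for unknown $\alpha\in(1,2)$. For unknown $\alpha\le 1$ we also find the exact asymptotic excess risk, which has order $k^{-1}\log^2k$ at $\alpha=1$ and $k^{-1}$ below it. The bounds apply to all estimators and are attained by averaging a penalized likelihood. With the exact power law replaced by a second-order condition of Hall type, we obtain the minimax rate of the excess risk and an explicit optimal sample fraction for this estimator.

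*Key words and phrases:* Endpoint, irregular case, penalized likelihood, Pitman estimator, sample fraction, second-order efficiency.

## 1. Introduction

Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics of a random sample from a distribution function $F$ with
$$1-F(x)\sim c(\theta-x)^\alpha\quad\text{as }x\uparrow\theta ,\tag{1.1}$$
and put $\lambda=1/\alpha$. Hall (1982) estimated θ by maximizing a censored likelihood based on $X_{n,n-k},\dots,X_{n,n}$. Wang, Peng, Qi and Xu (2019) penalized that likelihood and obtained estimators for every $\alpha>0$.

In the regular case $\alpha>2$, under second-order conditions, the errors of these estimators multiplied by $(nc)^\lambda$ are asymptotically normal. The variance is $1/I_k$ for known α and $1/\tilde I_k$ for unknown α, where
$$I_k=\frac{k^{1-2\lambda}}{1-2\lambda},\qquad \tilde I_k=\frac{k^{1-2\lambda}}{(\alpha-1)^2(1-2\lambda)};\tag{1.2}$$
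see (2.9) and (2.18) in Wang et al. (2019). Thus $I_k$ and $\tilde I_k$ are amounts of information about θ.

In the irregular case $\alpha<2$, the quantities in (1.2) are negative and appear to be meaningless. The limit laws are non-normal (Woodroofe (1974); Smith (1985)). Those of Wang et al. (2019) involve neither $k$ nor whether α is known, so they give no criterion for choosing $k$.

One calculation in that paper suggests that (1.2) keeps a meaning. For uniform data, the mean squared error in their (2.13) depends on $k$ through the factor $1+1/(k+1)$. At $\alpha=1$, formula (1.2) gives $I_k=-1/k$. Is the agreement an accident?

We show that it is not. Under the conditions of Section 2, the smallest attainable excess over the risk of the Pitman estimator, on the scale $(nc)^{-2\lambda}$, is asymptotic to
$$-I_k\,E(V^2)\quad(\alpha\text{ known},\ 0<\alpha<2),\qquad -\tilde I_k\,E(V^2)\quad(\alpha\text{ unknown},\ 1<\alpha<2).$$
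Here $V$ is a conditional variance in the Poisson limit, equal to one when $\alpha=1$. So the formulas that give the information contained in the top observations when $\alpha>2$ give, with the sign reversed, the information missing from them when $\alpha<2$. The pole of $\tilde I_k$ at $\alpha=1$ marks a real transition, and we determine the excess risk at and below it too.

The closest earlier results are the following. For a density known up to a shift, Ibragimov and Has'minskii (1981, Chapters V and VI) developed the first-order theory of Bayes estimators. In the same setting, Janssen and Reiss (1988) and Marohn (1991) showed that $k$ extremes are asymptotically sufficient when $\alpha<2$, and gave upper bounds for the deficiency. Akahira and Ohyauchi (2017) computed the second-order loss that a nuisance parameter causes to the maximum likelihood estimator in truncated exponential families, a parametric problem with $\alpha=1$. We take the idea of selecting a smoothing parameter by second-order minimax risk from Dalalyan, Golubev and Tsybakov (2006), who studied a regular Gaussian shift model. We know of no earlier sharp second-order bound for an endpoint under (1.1).

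Section 2 gives the estimator and the results. Section 3 explains the change of sign and describes the scope of the results. Section 4 contains the proofs.

## 2. Methodologies and Main Results

Write $X_i=\theta-Y_i$, where the $Y_i$ have density $f$ on $(0,\infty)$ and order statistics $Y_{(1)}<\dots<Y_{(n)}$. The spacings
$$d_j=X_{n,n}-X_{n,n-j+1}=Y_{(j)}-Y_{(1)},\qquad D=d_{k+1},$$
are observable. Set the exponent equal to $b$ in the penalized likelihood of Wang et al. (2019), maximize over $c$, and put $\theta=X_{n,n}+t$. The result is proportional to $t\,w_b(t)$, where
$$w_b(t)=(t+D)^{-bk-2}\prod_{j=1}^k(t+d_j)^{b-1}.$$
We average this likelihood with respect to $dt/t$, and define
$$\theta^*(b)=X_{n,n}+\tau(b),\qquad \tau(b)=\frac{\int_0^Dt\,w_b(t)\,dt}{\int_0^Dw_b(t)\,dt}.\tag{2.1}$$
Bayesian treatments of the endpoint likelihood are not new; see Hall and Wang (2005).

Given all the spacings, $Y_{(1)}$ has density $\pi(t)\propto\prod_{j=1}^nf(t+d_j)$. Let $m_n$ and $v_n$ be its mean and variance. The Pitman estimator $\theta^\circ=X_{n,n}+m_n$ is minimax when $f$ is known. For any estimator $T$, define the excess risk
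$$R_n(T,f)=(nc)^{2\lambda}\Big\{\sup_\theta E_{\theta,f}(T-\theta)^2-E_{\theta,f}(\theta^\circ-\theta)^2\Big\}.$$
If $T-X_{n,n}$ is a function of the spacings, conditioning on them gives
$$R_n(T,f)=(nc)^{2\lambda}E(T-\theta^\circ)^2.\tag{2.2}$$

Fix $\alpha\in(0,2)$, $c>0$ and $\beta>0$. Throughout we assume that, for some $\epsilon>0$,
$$n^\epsilon\le k=O(k_n^*),\qquad k_n^*=n^{2\beta/(2\beta+\alpha)}.\tag{2.3}$$
For $C\ge1$, let $\mathcal F_n(C)$ consist of the densities
$$f(y)=c_f\alpha_f\,y^{\alpha_f-1}e^{q(y)},\qquad y>0,$$
where $q$ is twice continuously differentiable, $q(0+)=0$, and the following hold with $u_f=\{k/(nc_f)\}^{1/\alpha_f}$.

- **(F1)** $|\alpha_f-\alpha|\le Ck^{-1/2}$ and $|\log(c_f/c)|\le Ck^{-1/2}\log n$.
- **(F2)** $|yq'(y)|\le Ck^{-1/2}(y/u_f)^\beta$ for $0<y\le1$.
- **(F3)** $|yq'(y)|+|y^2q''(y)|\le C(1+y^C)$ and $q(y)\le C-y^{1/C}$ for $y>0$.

Condition (F1) defines a local neighborhood of $(\alpha,c)$, and (F2) is a second-order condition. Condition (F3) prevents the rest of the density from carrying a competing singularity. A fixed density with parameters $(\alpha,c)$, satisfying (F3) and $yq'(y)=O(y^\beta)$ at zero, belongs to $\mathcal F_n(C)$ for large $C$. Examples are the reverse Gamma laws, with $\beta=1$, and the reverse Weibull laws, with $\beta=\alpha$.

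Let $\mathcal E_n(C)$ be the subclass with $q=0$ on $(0,u_f]$. Its members follow an exact power law in their top $k/n$ fraction. When α is called known, both classes are restricted to $\alpha_f=\alpha$.

Writing $dz^\alpha$ for $\alpha z^{\alpha-1}dz$, define the bias terms
$$B_1=k^{1/2}\!\int_0^1\! q(u_fz)\Big(\alpha-\frac{\alpha-1}z\Big)dz^\alpha,\qquad B_2=k^{1/2}\!\int_0^1\! q(u_fz)(1+\alpha\log z)\,dz^\alpha .$$
We use $B_1$ only when $\alpha+\beta>1$. Both terms are then bounded on $\mathcal F_n(C)$, $B_2$ is bounded in any case, and both vanish on $\mathcal E_n(C)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and let $\mathcal S$ be generated by $\Gamma_j^\lambda-\Gamma_1^\lambda$, $j\ge2$. Put $V=\operatorname{Var}(\Gamma_1^\lambda\mid\mathcal S)$ and, for $\alpha<1$,
$$W=\operatorname{Cov}\Big(\Gamma_1^\lambda,\ \log\Gamma_1^\lambda-\sum_{j\ge2}\log\{1-(\Gamma_1/\Gamma_j)^\lambda\}\ \Big|\ \mathcal S\Big).$$
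Lemma 5 shows that $E(V^2)$ and $E(W^2)$ are finite and positive. It also shows that the normalized risk of $\theta^\circ$ tends to $E(V)$. For $\alpha=1$ we have $V=1$, because $\Gamma_1$ is independent of $\mathcal S$.

### 2.1. Excess risk with known α

**Theorem 1.** *Assume (2.3), that $\alpha\in(0,2)$ is known, and that $\alpha+\beta>1$. Uniformly over $f\in\mathcal F_n(C)$,*
$$R_n(\theta^*(\alpha),f)=E(V^2)\,k^{1-2\lambda}\Big\{\frac1{2\lambda-1}+B_1^2+o(1)\Big\}.$$

When $B_1\to0$, the right side is asymptotic to $-I_kE(V^2)$. At $\alpha=1$ this is $1/k$, as the uniform example suggested.

### 2.2. Excess risk with unknown α

We insert in (2.1) the negative Hill estimator (Falk (1995)),
$$\hat\alpha^{-1}=\frac1k\sum_{j=2}^k\log\frac D{d_j}.$$
The estimator $\theta^*(\hat\alpha)$ depends only on the $k+1$ largest observations.

**Theorem 2.** *Assume (2.3). The following hold uniformly over $f\in\mathcal F_n(C)$.*

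*(i) If $1<\alpha<2$, then*
$$R_n(\theta^*(\hat\alpha),f)=E(V^2)\,k^{1-2\lambda}\Big\{\frac1{(\alpha-1)^2(2\lambda-1)}+\Big(\frac{\alpha B_2}{\alpha-1}-B_1\Big)^2+o(1)\Big\}.$$

*(ii) If $\alpha=1$, then $R_n(\theta^*(\hat\alpha),f)=k^{-1}(\log k)^2\{1+B_2^2+o(1)\}$.*

*(iii) If $0<\alpha<1$, then $R_n(\theta^*(\hat\alpha),f)=\alpha^2E(W^2)\,k^{-1}\{1+B_2^2+o(1)\}$.*

The constants in Theorems 1 and 2 cannot be improved. Define
$$\rho_n=\begin{cases}-I_kE(V^2),&\alpha\text{ known},\ 0<\alpha<2,\\ -\tilde I_kE(V^2),&\alpha\text{ unknown},\ 1<\alpha<2,\\ k^{-1}(\log k)^2,&\alpha\text{ unknown},\ \alpha=1,\\ \alpha^2E(W^2)k^{-1},&\alpha\text{ unknown},\ 0<\alpha<1.\end{cases}$$

**Theorem 3.** *Assume (2.3). In each of the four cases,*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\ \rho_n^{-1}\inf_T\sup_{f\in\mathcal E_n(C)}R_n(T,f)=1,$$
*and the same holds with $\limsup$. The infimum is over all estimators based on the entire sample. The bound is attained by $\theta^*(\alpha)$ for known α and by $\theta^*(\hat\alpha)$ for unknown α.*

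**Remark 1.** (**a**) Not knowing α has a cost that first-order theory does not detect. For $1<\alpha<2$ it multiplies the minimax excess risk by $(\alpha-1)^{-2}$. For $\alpha\le1$ it changes the order.

(**b**) Normality survives in the irregular case, in mixed form, if the estimator is centered at $\theta^\circ$. For example, if $B_1\to0$ in Theorem 1, then (4.10) and Lemma 5 give
$$(nc)^\lambda(-I_k)^{-1/2}\{\theta^*(\alpha)-\theta^\circ\}\xrightarrow{d}VZ,$$
with $Z$ standard normal and independent of $V$.

### 2.3. Selection of the sample fraction

When $k\asymp k_n^*$, condition (F2) becomes the Hall-type bound $|yq'(y)|\le Ly^\beta$, with $L$ of order $C$.

**Corollary 1.** *Let α be unknown and $k\asymp k_n^*$. For all sufficiently large $C$,*
$$\inf_T\sup_{f\in\mathcal F_n(C)}R_n(T,f)\asymp\begin{cases}n^{-2\beta(2-\alpha)/\{\alpha(2\beta+\alpha)\}},&1<\alpha<2,\\ n^{-2\beta/(2\beta+1)}(\log n)^2,&\alpha=1,\\ n^{-2\beta/(2\beta+\alpha)},&0<\alpha<1,\end{cases}$$
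*and $\theta^*(\hat\alpha)$ attains this rate.*

**Corollary 2.** *Let $f$ be a fixed density with parameters $(\alpha,c)$, $0<\alpha<2$, satisfying (F3). Suppose that $yq'(y)\sim A\beta y^\beta$ as $y\downarrow0$, with $A\ne0$. Among sequences satisfying (2.3), the excess risk of $\theta^*(\hat\alpha)$ is asymptotically minimized by*
$$k\sim\left[\frac{(\alpha+\beta)^4\{\beta+(\alpha-1)_+\}}{2\alpha\beta^4A^2}\right]^{\alpha/(\alpha+2\beta)}(nc)^{2\beta/(\alpha+2\beta)}.$$

The constants $E(V^2)$ and $E(W^2)$ do not enter this formula. For the reverse exponential law it gives $k\sim2n^{2/3}$.

## 3. Further Discussions

The change of sign has a simple source. For $\alpha>2$,
$$k^{2\lambda-1}I_k=\int_0^1\Big(\frac{\alpha-1}z\Big)^2dz^\alpha-\alpha^2 .$$
The integral is the information in the observations above the threshold, and $\alpha^2$ is the part lost by estimating $c$. For $\alpha<2$, Lemma 2 shows that the score of $w_\alpha$ differs from the full score by an asymptotically normal term. Its variance, divided by $k^{1-2\lambda}$, tends to
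$$\int_1^\infty\Big(\frac{\alpha-1}z\Big)^2dz^\alpha+\alpha^2 .$$
Now the integral is the information in the discarded observations, and the loss from estimating $c$ adds to it. The two expressions are negatives of each other as functions of α, since $\int_0^1z^{\alpha-3}dz=1/(\alpha-2)$ in the first range and $\int_1^\infty z^{\alpha-3}dz=-1/(\alpha-2)$ in the second.

The factor $E(V^2)$ converts information into risk. It plays the same role in the derivative of the Bayes risk with respect to the precision of a Gaussian observation (Guo, Wu, Shamai and Verdú (2011)).

Our theorems concern the average (2.1), not the maximizer of the penalized likelihood, and they exclude $\alpha=2$. Our smoothness conditions are stronger than those of Wang et al. (2019), because $\theta^\circ$ uses the whole density. The minimax constant is exact over $\mathcal E_n(C)$, while over $\mathcal F_n(C)$ we determine only the rate. The sample fraction in Corollary 2 depends on unknown quantities, and we do not study data-driven versions of it.

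## 4. Proofs

### 4.1. Some notation and lemmas

Fix $C$ and an arbitrary sequence $f=f_n\in\mathcal F_n(C)$. Uniformity over the class follows because the sequence is arbitrary. Write $a=\alpha_f$, and let $K$ and $K_p$ denote constants free of $n$.

From now on lengths are measured in units of $\sigma=(nc)^{-\lambda}$. We keep the symbols $Y_i,d_j,D,q,\pi,m_n,v_n$ for the rescaled objects, and set $u=u_f/\sigma$. Let ν be $n$ times the density of the rescaled $Y_i$, so that $\nu(y)dy=ke^{q(y)}d\{(y/u)^a\}$. Put
$$\Lambda(y)=\int_0^y\nu,\qquad\psi=\nu'/\nu,\qquad N(y)=\#\{i:Y_i\le y\},\qquad\zeta(z)=k^{1/2}q(uz),\qquad r=k^{1/2}/u .$$
Also put $t_0=\exp(-2\log^2n)$, $t_1=(\log n)^{2\lambda}$ and $J=[t_0,2t_1]$. We write $\operatorname{osc}$ for the oscillation of a function of $t$ over $J$.

Conditions (F1)–(F3) give $u\sim k^\lambda$, $r\sim k^{1/2-\lambda}$, and
$$\frac{\nu(y)}{\alpha y^{\alpha-1}},\ \frac{\Lambda(y)}{y^\alpha}=1+O(k^{-1/2}\log^2n)\quad(t_0\le y\le2u),\tag{4.1}$$
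$$|\zeta(z)|+|z\zeta'(z)|\le Kz^\beta\quad(0<z\le2),\tag{4.2}$$
$$|y\psi(y)|+|y^2\psi'(y)|\le K\{1+(\sigma y)^C\},\qquad \nu(y)\le Ky^{a-1}e^{-(\sigma y)^{1/C}}\quad(y>0).\tag{4.3}$$
In particular, $\int_y^\infty|\psi|^p\nu\le K_py^{a-p}$ for $p\ge2$. Since $\int_y^\infty\psi\nu=-\nu(y)$, Rosenthal's inequality yields
$$\Big\|\sum_{Y_i>y}\psi(Y_i)+\nu(y)\Big\|_p\le K_p\,y^{a/2-1}\quad(y\ge1).\tag{4.4}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-M})$ for every $M$. We use the following conventions, the first of which is borrowed from random matrix theory.

- $\xi\prec b_n$, or $\xi=O_\prec(b_n)$, means that $|\xi|\le n^\delta b_n$ w.o.p. for every $\delta>0$.
- $\xi=o_*(b_n)$ means that $\xi\prec n^{-\delta}b_n$ for some $\delta>0$.
- ξ is *negligible* if $\xi\prec n^{-M}$ for every $M$.

By (2.3), negative powers of $k$ are $o_*(1)$. Suppose that $b_n$ is of the order of a power of $k$ and that every moment of ξ is bounded by a power of $n$. Then $\xi=o_*(b_n)$ implies $\|\xi\|_p=o(b_n)$ for every $p$. The moment condition holds wherever we use this, by (4.3) and the bound $0\le\tau(b)\le Y_{(n)}$.

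**Lemma 1.** *W.o.p., $t_0\le Y_{(1)}\le t_1$ and $d_2\ge t_0^{1/2}$. Moreover $\sigma Y_{(n)}\prec1$, and for fixed real $p$,*
$$\sum_{y<Y_i\le y'}Y_i^p\prec y^{a+p}+(y')^{a+p}\quad(1\le y<y'\le\infty),\tag{4.5}$$
$$N(u)-k\prec k^{1/2},\qquad ak\,(Y_{(k+1)}/u-1)=k-N(u)+O_\prec(k^{1/4}).\tag{4.6}$$

*Proof.* The claims about $Y_{(1)}$ and $Y_{(n)}$ follow from $P(Y_{(1)}\le y)\le\Lambda(y)$, $P(Y_{(1)}>y)\le e^{-\Lambda(y)}$ and (4.3). Put $\varepsilon=t_0^{1/2}$. Counting pairs of points within distance ε, we get
$$P(d_2<\varepsilon)\le\Lambda(\varepsilon^{1/2})+e^{-\Lambda(t_1)}+K\Lambda(t_1)\,\varepsilon\,(\varepsilon^{-1/2}+t_1).$$

Apply Bernstein's inequality to the intervals with endpoints $\Lambda^{-1}(i)$, $0\le i\le n$. It follows that, simultaneously for all intervals, an interval of ν-mass $\ell$ contains $\ell+O_\prec(1+\ell^{1/2})$ points. Summing over dyadic blocks gives (4.5).

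By (4.2), we also get $N(y)=k(y/u)^a+O_\prec(k^{1/2})$ for $y\le2u$. Hence $Y_{(k+1)}/u-1\prec k^{-1/2}$. Between $u$ and $Y_{(k+1)}$ we have $\nu=(ak/u)\{1+O_\prec(k^{-1/2})\}$, and counting the points in that interval gives (4.6). □

For $t\in J$ put $x=t-Y_{(1)}$, so that $t+d_j=Y_{(j)}+x$ and $x\prec1$. W.o.p., $Y_{(j)}+x\in[Y_{(j)}/2,2Y_{(j)}]$ whenever $Y_{(j)}>2t_1$. The number of points below $2t_1$ is $O_\prec(1)$.

Define $\mathbb G\chi=k^{-1/2}\sum_{i=1}^n\{\chi(Y_i/u)-E\chi(Y_i/u)\}$ and
$$\chi_{1,n}(z)=a1_{\{z\le1\}}+u\psi(uz)1_{\{z>1\}},\qquad\chi_{2,n}(z)=(1+a\log z)1_{\{z\le1\}}.$$
By (F2), these functions converge pointwise to
$$\chi_1(z)=\alpha1_{\{z\le1\}}+\frac{\alpha-1}z1_{\{z>1\}},\qquad\chi_2(z)=(1+\alpha\log z)1_{\{z\le1\}}.$$
In $L^2((0,\infty),dz^\alpha)$, direct integration gives
$$\|\chi_1\|^2=\frac1{2\lambda-1},\qquad\|\chi_2\|^2=1,\qquad\langle\chi_1,\chi_2\rangle=0.\tag{4.7}$$
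Put $Z_j=\mathbb G\chi_{j,n}+B_j$. By Rosenthal's inequality, all moments of $\mathbb G\chi_{j,n}$ are bounded.

**Lemma 2.** *(i) $\hat\alpha-a=ak^{-1/2}Z_2+o_*(k^{-1/2})$.*

*(ii) If $\alpha+\beta>1$, then $\operatorname{osc}\{\log(w_a/\pi)+rZ_1t\}=o_*(r)$.*

*(iii) If $\alpha<1$, then $\operatorname{osc}\log(w_a/\pi)=o_*(k^{-1/2})$.*

*Proof.* (i) Let $S=\sum_{j\le k}\log(Y_{(k+1)}/Y_{(j)})$. By Lemma 1, the points below $2t_1$ contribute $O_\prec(1)$ to both $S$ and $k/\hat\alpha$. Each other point contributes $O(t_1/Y_{(j)})$ to their difference. By (4.5),
$$k/\hat\alpha-S\prec1+k/u=o_*(k^{1/2}).$$
Since $S=\int_0^{Y_{(k+1)}}N(y)\,dy/y$, (4.6) gives
$$aS=a\sum_{Y_i\le u}\log(u/Y_i)+k-N(u)+O_\prec(k^{1/4})=k-\sum_i\chi_{2,n}(Y_i/u)+O_\prec(k^{1/4}).$$
As $\int_0^1(1+a\log z)dz^a=0$, the last sum has mean $k^{1/2}B_2+O(1)$. This proves (i).

(ii) and (iii). Let $Q(t)=\sum_{j\le k}q(t+d_j)$. Up to an additive term free of $t$,
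$$\log(w_a/\pi)=-(ak+2)\log(t+D)-\sum_{j>k}\log\nu(t+d_j)-Q(t).$$

*Step 1: the first two terms.* By Taylor's formula, (4.3) and (4.5), they equal a constant minus $xH$, up to $O_\prec(r^2)$. Here
$$H=\frac{ak+2}{Y_{(k+1)}}+\sum_{j>k}\psi(Y_{(j)}).$$
By (4.6), the first summand is $\{ak+N(u)-k+O_\prec(k^{1/4})\}/u$. There are $O_\prec(k^{1/2})$ points between $u$ and $Y_{(k+1)}$, and at each of them $u\psi=a-1+O_\prec(k^{-1/2})$. Therefore
$$H=\frac{aN(u)}u+\sum_{Y_i>u}\psi(Y_i)+o_*(r)=r\,\mathbb G\chi_{1,n}+\frac{a\Lambda(u)}u-\nu(u)+o_*(r).$$
Expanding $e^q$ gives
$$H=r\Big\{\mathbb G\chi_{1,n}+a\int_0^1\zeta\,dz^a-a\zeta(1)\Big\}+o_*(r).\tag{4.8}$$

*Step 2: the term $Q$.* Let $2t_1\le y\le 3u/2$. By (4.2) and (4.5), the points below $y$ contribute
$$O_\prec\big(k^{-1/2}u^{-\beta}(1+y^{a+\beta-1})\big)\tag{4.9}$$
to $\operatorname{osc}Q$. Taking $y=3u/2$ gives $\operatorname{osc}Q\prec k^{-1/2}u^{-\beta}+r$. If $\alpha<1$, then $r=o_*(k^{-1/2})$, and (iii) follows.

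Now let $\alpha+\beta>1$ and take $y=n^{-\delta}u$, with $\delta>0$ small. Then (4.9) is $o_*(r)$, and so is $\int_0^y|q'|\nu$. For the points above $y$, Taylor's formula has total remainder $O_\prec(y^{a-2})=o_*(r)$.

On $[y,2u]$ we have $|q'|\le Kk^{-1/2}/y$. Bernstein's inequality and (4.6) then show that the sum of $q'(Y_{(j)})$ over $j\le k$ with $Y_{(j)}>y$ is $\int_y^uq'\nu+O_\prec(1/y)$. Since $1/y=o_*(r)$,
$$Q(t)=\text{const}+xr\int_0^1\zeta'\,dz^a+o_*(r).$$
Integration by parts gives $\int_0^1\zeta'dz^a=a\zeta(1)-(a-1)\int_0^1z^{-1}\zeta\,dz^a$. Adding this to the braces in (4.8) produces $Z_1+O(k^{-1/2})$, which proves (ii). □

Define
$$G(t)=\sum_{j\le k}\log\frac{t+d_j}{t+D},\qquad\kappa_n=\operatorname{Cov}_\pi(t,G(t)).$$
Then $\log w_b=\log w_a+(b-a)G$ and $G(Y_{(1)})=-S$. Splitting the points at $2t_1$, as in the proof of Lemma 2(i), gives $\operatorname{osc}G\prec1+k/u$. A subscript $J$ will denote moments under π conditioned on $J$.

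**Lemma 3.** *The differences $\operatorname{Var}_J(t)-v_n$ and $\operatorname{Cov}_J(t,G)-\kappa_n$ are negligible. Suppose that $b\in[\alpha/2,2]$ w.o.p., and that $\Delta=\log(w_b/\pi)$ satisfies $\operatorname{osc}\Delta\prec\varrho$, where $\varrho$ is of the order of a negative power of $k$. Then*
$$\tau(b)-m_n=\operatorname{Cov}_J(t,\Delta)+O_\prec(\varrho^2).$$

*Proof.* Because π is the conditional density of $Y_{(1)}$,
$$E\int_{[t_0,t_1]^c}(1+t^2+G^2)\,\pi\,dt=E\big[(1+Y_{(1)}^2+S^2)1_{\{Y_{(1)}\notin[t_0,t_1]\}}\big].$$
The right side is $O(n^{-M})$ for every $M$, by Lemma 1 and the Cauchy–Schwarz inequality. So the integral on the left is negligible. This proves the first assertion, and shows that $m_n$ may be computed on $J$.

We next show that $\tau(b)$ may also be computed on $J$. On $(0,t_0^{1/2}/n]$ the logarithmic derivative of $t^{1-b}w_b(t)$ is $O(k/d_2)$, so this function varies by a bounded factor. Hence
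$$\int_0^{t_0}w_b\le K(nt_0^{1/2})^b\int_0^{t_0^{1/2}/n}w_b,$$
and the left side is a negligible multiple of $\int_Jw_b$.

For large $t$, note that
$$(t+D)(\log w_b)'(t)=(b-1)\sum_{j\le k}\frac{D-d_j}{t+d_j}-k-2 .$$
This is negative if $b\le1$ and decreasing if $b>1$, so $w_b$ is unimodal. Since $\operatorname{osc}\Delta\le1$ w.o.p., the interval $[t_1,2t_1]$ carries a negligible fraction of $\int_Jw_b$. It therefore contains a point at which $w_b$ is a negligible multiple of $\int_Jw_b$, and hence smaller than its average over $[t_0,t_1]$. By unimodality, $w_b$ decreases beyond that point. As $D\prec u$, the integral $\int_{2t_1}^D(1+t)w_b$ is also a negligible multiple of $\int_Jw_b$.

Finally, on $J$ we have $w_b\propto e^\Delta\pi$. Center Δ, expand the exponential, and use $t\le2t_1\prec1$. □

**Lemma 4.** *For every $p$, $\|v_n\|_p$ and $\|\kappa_n-g_nv_n\|_p$ are bounded, where*
$$g_n=\int_1^u\frac{\nu(y)}y\,dy-\frac ku=\begin{cases}\{1+o(1)\}k^{1-\lambda}/(\alpha-1),&\alpha>1,\\ \log k+O(1),&\alpha=1,\\ O(1),&\alpha<1.\end{cases}$$

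*Proof.* The estimates of $g_n$ follow from (4.1). Put $y_*=2+2Y_{(1)}$. The tail bounds used in Lemma 1 show that $Y_{(1)}$, $\log Y_{(1)}$ and $N(y_*)$ have bounded moments of all orders. Hence so does $v_n$.

With $x=1-Y_{(1)}$,
$$G(1)-G(Y_{(1)})=\sum_{j\le k}\log(1+x/Y_{(j)})-k\log(1+x/Y_{(k+1)}).$$
The terms with $Y_{(j)}\le y_*$ total at most $N(y_*)\{\log(1+y_*)+|\log Y_{(1)}|\}$ in absolute value. Each other term of the sum is $x/Y_{(j)}+O(x^2/Y_{(j)}^2)$. By (4.6), the right side is therefore
$$x\Big(\sum_{1<Y_i\le u}Y_i^{-1}-\frac ku\Big)+O\Big(x^2\sum_{Y_i>1}Y_i^{-2}\Big)+O_\prec(r),$$
plus a term bounded in every $L^p$.

Since $\int_1^\infty y^{-2}\nu\le K$, Rosenthal's inequality bounds all moments of the second sum, and all central moments of the first. Thus
$$G(Y_{(1)})=G(1)+(Y_{(1)}-1)g_n+\xi,\qquad\|\xi\|_p\le K_p .$$
Now take the conditional covariance with $Y_{(1)}$, given the spacings. □

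Let $s=\lceil k^{1/4}\rceil$, and let $p_s$ be the probability density on $J$ proportional to
$$\exp\{-(t+d_{s+1})^\alpha\}\prod_{j\le s+1}(t+d_j)^{\alpha-1}.$$
Put $G_s(t)=\log t+\sum_{j=2}^s\log(1+t/d_j)$, $\hat v=\operatorname{Var}_{p_s}(t)$ and $\hat\kappa=\operatorname{Cov}_{p_s}(t,G_s)$. These two statistics are bounded by a power of $n$, and their definitions do not involve $f$.

**Lemma 5.** *Assertions about $\kappa_n$, $\hat\kappa$ and $W$ are made for $\alpha<1$ only.*

*(i) $v_n-\hat v$ and $\kappa_n-\hat\kappa$ tend to zero in every $L^p$.*

*(ii) Let $\chi_n$ be a fixed linear combination of $\chi_{1,n}$, $\chi_{2,n}$ and $\chi_0(\eta_n\,\cdot)$. Here $\eta_n\to1$, and $\chi_0$ is continuous, vanishes for large $z$, and is $O(|\log z|)$ at zero. Let χ be the pointwise limit of $\chi_n$. Then $(\hat v,\hat\kappa,\mathbb G\chi_n)$ converges to $(V,W,\|\chi\|Z)$ in distribution and with all moments, where $Z$ is standard normal and independent of $(V,W)$.*

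*(iii) $E(V^2)$ and $E(W^2)$ are finite and positive.*

*Proof.* (i) By (4.1), the first $s+1$ factors of π contribute $O_\prec(sk^{-1/2})$ to $\operatorname{osc}\log(\pi/p_s)$. By Taylor's formula and (4.5), the rest of $\log(\pi/p_s)$ is a constant plus
$$x\Big\{\sum_{j>s+1}\psi(Y_{(j)})+\alpha Y_{(s+1)}^{\alpha-1}\Big\}+O_\prec(s^{1-2\lambda}).$$
As in Lemma 1, $N(s^\lambda)=s+O_\prec(s^{1/2})$ and $Y_{(s+1)}=s^\lambda\{1+O_\prec(s^{-1/2})\}$. By (4.1) and (4.4), the two terms in braces are $-\alpha s^{1-\lambda}$ and $\alpha s^{1-\lambda}$, each up to $O_\prec(s^{1/2-\lambda})$. Hence $\operatorname{osc}\log(\pi/p_s)=o_*(1)$.

For $\alpha<1$, (4.5) also gives $\operatorname{osc}G_s\prec1$ and $\operatorname{osc}(G-G_s)\prec s^{1-\lambda}$. With Lemma 3, these bounds show that both differences are $o_*(1)$.

(ii) The density of $(Y_{(1)},\dots,Y_{(s+1)})$ is
$$\{1-\Lambda(y_{s+1})/n\}^{n-s-1}\prod_{j\le s+1}\{1-(j-1)/n\}\nu(y_j).$$
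By (4.1), its ratio to the density of $(\Gamma_1^\lambda,\dots,\Gamma_{s+1}^\lambda)$ tends to one, uniformly on $\{y_1\ge t_0,\ y_{s+1}^\alpha\le2s\}$. The two laws therefore merge in total variation.

Under the Poisson law, $p_s$ is the conditional density of $\Gamma_1^\lambda$ given $d_2,\dots,d_{s+1}$, restricted to $J$. For $\alpha<1$, the function $-\log(1-y^{-\lambda})$ is integrable and square integrable on $(1,\infty)$. Conditioning on $\Gamma_1$ then shows that $G_s(\Gamma_1^\lambda)$ converges in $L^2$ to the second argument of $W$. Since $P(\Gamma_1^\lambda\in J)\to1$, martingale convergence gives $(\hat v,\hat\kappa)\to(V,W)$ in probability under the Poisson law. Convergence in distribution under $f_n$ follows.

Now condition on $Y_{(1)},\dots,Y_{(s+1)}$, which determine $(\hat v,\hat\kappa)$. The remaining observations are independent, with density proportional to ν on $(Y_{(s+1)},\infty)$. We have $\int\chi_n(y/u)\nu(y)dy=O(k)$. Deleting the first $s+1$ terms of $\mathbb G\chi_n$ and recentering conditionally therefore changes it by $O_\prec(sk^{-1/2})$.

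By (4.3) and dominated convergence, $k^{-1}\int\chi_n^2(y/u)\nu(y)dy\to\|\chi\|^2$, and the corresponding integrals of higher powers are bounded. Lyapunov's theorem, applied conditionally, gives the normal limit and the independence. All moments are bounded, by (i), Lemma 4 and Rosenthal's inequality, so they converge.

(iii) Finiteness follows from (ii). For positivity, note that
$$\int_0^\infty\big\{y^{(\alpha-1)/2}-(y-1)^{(\alpha-1)/2}1_{\{y>1\}}\big\}^2dy<\infty\quad\text{for }0<\alpha<2 .$$
The Poisson processes $\{\Gamma_j^\lambda\}$ and $\{\Gamma_j^\lambda+1\}$ thus have positive Hellinger affinity, so their laws are not mutually singular. If $V=0$ almost surely, then $\Gamma_1^\lambda$ equals some function of the spacings. The event that the first point equals this function has probability one for the first process and zero for the second, a contradiction.

Given $\mathcal S$, the second argument of $W$ is a strictly increasing function of the first. Hence $W>0$ on $\{V>0\}$. □

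### 4.2. Proofs of Theorems 1 and 2

Let $\tau^*=\tau(\alpha)$ if α is known, and $\tau^*=\tau(\hat\alpha)$ otherwise. We claim that
$$\tau^*-m_n=r_n\{\hat U(\mathbb G\phi_n+B)+\xi_n\},\qquad\|\xi_n\|_2\to0,\tag{4.10}$$
with the entries in the following table. Here $U$ is the limit of $\hat U$, and $\phi_n$ is obtained from φ by replacing $\chi_j$ with $\chi_{j,n}$.

| Case | $r_n$ | $\hat U$ | $U$ | $\phi$ | $B$ |
|---|---|---|---|---|---|
| 1. α known | $k^{1/2-\lambda}$ | $\hat v$ | $V$ | $-\chi_1$ | $-B_1$ |
| 2. α unknown, $1<\alpha<2$ | $k^{1/2-\lambda}$ | $\hat v$ | $V$ | $\frac\alpha{\alpha-1}\chi_2-\chi_1$ | $\frac\alpha{\alpha-1}B_2-B_1$ |
| 3. α unknown, $\alpha=1$ | $k^{-1/2}\log k$ | $\hat v$ | $1$ | $\chi_2$ | $B_2$ |
| 4. α unknown, $\alpha<1$ | $k^{-1/2}$ | $\alpha\hat\kappa$ | $\alpha W$ | $\chi_2$ | $B_2$ |

**Case 1.** Lemmas 2(ii) and 3 give $\tau^*-m_n=-rv_nZ_1+o_*(r)$.

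**Cases 2 and 3.** Here $\alpha+\beta>1$ automatically. We have
$$\Delta=\log(w_a/\pi)+(\hat\alpha-a)G,\qquad\operatorname{osc}\Delta\prec k^{-1/2}+r .$$
Lemmas 2 and 3 give
$$\tau^*-m_n=-rv_nZ_1+ak^{-1/2}\kappa_nZ_2+o_*(k^{-1/2}+r).$$
By Lemma 4, we may replace $\kappa_n$ with $g_nv_n$, at a cost $O(k^{-1/2})=o(r_n)$ in $L^2$. In Case 2, $ak^{-1/2}g_n\sim r_n\alpha/(\alpha-1)$. In Case 3, $ak^{-1/2}g_n\sim r_n$ and $r=o(r_n)$.

**Case 4.** Using Lemma 2(iii) in place of 2(ii), we get $\tau^*-m_n=ak^{-1/2}\kappa_nZ_2+o_*(k^{-1/2})$.

In every case Lemma 5(i) now gives (4.10). By (2.2) and Lemma 5(ii), the excess risk is
$$E(\tau^*-m_n)^2=r_n^2E(U^2)\{\|\phi\|^2+B^2+o(1)\}.$$
It remains to evaluate $\|\phi\|^2$ from (4.7). In Case 2,
$$\|\phi\|^2=\frac{\alpha^2}{(\alpha-1)^2}+\frac\alpha{2-\alpha}=\frac1{(\alpha-1)^2(2\lambda-1)},$$
and the other cases are immediate. Note that $\rho_n=r_n^2E(U^2)\|\phi\|^2$ in all four cases. □

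### 4.3. Proof of Theorem 3

Increasing β preserves (2.3) and enlarges $\mathcal E_n(C)$. So (4.10) holds on $\mathcal E_n(C)$, with $B=0$, even if $\alpha+\beta\le1$. This gives the upper bound. The minimax risk is nondecreasing in $C$, so it remains to prove the lower bound for large $C$.

*Step 1. A subfamily.* We use a local perturbation in the manner of Hall and Welsh (1984). In this step we return to the original units.

Fix a density $f_0$ with parameters $(\alpha,c)$ whose function $q_0$ is smooth, vanishes near zero, and equals $-y$ for large $y$. Put $u_0=\{k/(nc)\}^\lambda$. Let χ be a smooth function that vanishes for large $z$ and equals $e_1+e_2\log z$ on $(0,z_0]$, for some $z_0>1$. If α is known, take $e_2=0$. In each of the four cases, such functions approximate φ arbitrarily well in $L^2(dz^\alpha)$.

For $|h|\le h_0$, define
$$f_h(y)\propto f_0(y)\exp\{hk^{-1/2}\chi(y/u_0)\}.$$
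The normalizing constant is $1+O(k^{1/2}/n)$. For $f=f_h$, we therefore have
$$\alpha_f=\alpha+he_2k^{-1/2},\qquad\log(c_f/c)=O(k^{-1/2}\log n),\qquad u_f/u_0=1+O(k^{-1/2}),$$
$$q(y)=q_0(y)+hk^{-1/2}\{\chi(y/u_0)-e_1-e_2\log(y/u_0)\}.$$
For large $n$, this $q$ vanishes on $(0,u_f]$. It satisfies (F3). It also satisfies (F2), because $k^{-1/2}u_f^{-\beta}$ is bounded away from zero by (2.3). Thus $f_h\in\mathcal E_n(C)$ for all large $n$, with $C$ depending on χ and $h_0$.

*Step 2. Reduction to functions of the spacings.* Give $h$ a smooth prior density ϖ on $[-h_0,h_0]$ that vanishes at both ends and has Fisher information $K/h_0^2$. The mixture of the sample distributions is again a location family.

For a joint density of the form $g(x_1-\theta,\dots,x_n-\theta)$, the Pitman estimator is minimax under squared error loss whenever its risk is finite (Lehmann and Casella (1998, Section 5.3)). Let $\bar\tau$ be the conditional mean of $Y_{(1)}$ given the spacings, under the mixture. In rescaled units, every estimator $T$ then satisfies
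$$\sup_hR_n(T,f_h)\ge E(Y_{(1)}-\bar\tau)^2-Ev_n=E(\bar\tau-m_n)^2.\tag{4.11}$$
Here $m_n$ and $v_n$ are computed under $f_h$, and the expectations include $h$.

*Step 3. Integration by parts.* We adapt the proof of the van Trees inequality (Gill and Levit (1995)), using the random weight $\hat U$. Put
$$\Psi=\frac\partial{\partial h}\log\Big\{\varpi(h)\prod_if_h(Y_i)\Big\}=\frac{\varpi'(h)}{\varpi(h)}+\mathbb G\chi_n,\qquad\chi_n(z)=\chi(zu_f/u_0).$$
Since ϖ vanishes at $\pm h_0$, we have $E(\Psi\mid Y_1,\dots,Y_n)=0$. The statistics $\bar\tau$, $\tau^*$ and $\hat U$ do not involve $h$, so
$$E\{(\bar\tau-m_n)\hat U\Psi\}=E\{(\tau^*-m_n)\hat U\Psi\}.$$

Expansion (4.10) and Lemma 5 hold along every sequence $f_{h_n}$, and hence uniformly in $h$. They give
$$r_n^{-1}E\{(\tau^*-m_n)\hat U\Psi\}\to E(U^2)\langle\phi,\chi\rangle,\qquad E(\hat U^2\Psi^2)\to E(U^2)(\|\chi\|^2+K/h_0^2).$$
By the Cauchy–Schwarz inequality and (4.11),
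$$\liminf_{n\to\infty}r_n^{-2}\inf_T\sup_hR_n(T,f_h)\ge E(U^2)\,\frac{\langle\phi,\chi\rangle^2}{\|\chi\|^2+K/h_0^2}.$$
Letting $h_0\to\infty$ and $\chi\to\phi$ makes the right side tend to $E(U^2)\|\phi\|^2=\rho_n/r_n^2$. □

### 4.4. Proofs of Corollaries 1 and 2

The bias terms in Theorem 2 are bounded on $\mathcal F_n(C)$, and $\mathcal E_n(C)\subset\mathcal F_n(C)$. Corollary 1 therefore follows from Theorems 2 and 3.

For Corollary 2, put $\mu=Ak^{1/2}\{k/(nc)\}^{\beta\lambda}$, which is bounded by (2.3). Since $q(y)\sim Ay^\beta$,
$$B_2=\frac{\mu\alpha\beta}{(\alpha+\beta)^2}+o(1).$$
If $\alpha>1$, we also have
$$B_1=\frac{\mu\alpha\beta}{(\alpha+\beta)(\alpha+\beta-1)}+o(1),\qquad\frac{\alpha B_2}{\alpha-1}-B_1=\frac{\mu\alpha\beta^2}{(\alpha-1)(\alpha+\beta)^2(\alpha+\beta-1)}+o(1).$$
By Theorem 2, a sequence with $k=o(k_n^*)$ has excess risk of larger order than one with $k\asymp k_n^*$. For the latter, $\log k\sim\log k_n^*$ and $\mu^2$ is proportional to $k^{1+2\beta\lambda}$. Differentiating the leading terms of Theorem 2 with respect to $k$ shows that the minimum occurs at
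$$\mu^2=\frac{(\alpha+\beta)^4\{\beta+(\alpha-1)_+\}}{2\alpha\beta^4}.$$
Solving for $k$ completes the proof. □
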